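\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\date{}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\def\RR{{\mathbb{R}}}
\def\Esp{{\mathbb{E}}}
\def\Prob{{\mathbb{P}}}
\def\B{{\mathcal B}}
\def\Err{{\mathcal E}}
\def\K{{\mathcal K}}
\def\Poi{{\mathrm{Poi}}}

\begin{document}

\begin{flushleft}
{\Large\textbf{Sharp Asymptotic Limits for Estimating the Overlap of Two Urns with Limited Communication}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Two laboratories each hold $n$ draws from an unknown urn, and may exchange $s$ bits to measure how much their urns overlap. We study the minimax error when the samples are too small to reveal most rare colors. Throughout, $s$ grows faster than any power of the logarithm of the number of possible colors, and $s\le n^\gamma$ for a fixed $\gamma<1$. Our main result concerns the dissimilarity probability, i.e. the fraction of the first urn whose colors are absent from the second. Suppose that the first urn has collision probability at most $1/s$, and that each color in the second has probability at least $1/K$. If $n\log(s)/K\to\tau\in(0,\infty)$, then the minimax error converges to
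\[\frac{1}{2\cosh^2\sqrt{\tau}}.\]
In this range, a fixed accuracy therefore costs a number of bits that is exponential in $K/n$. The lower bound allows arbitrary interaction and unlimited local computation, and a single message attains it. We obtain a corresponding limit for extrapolating the average dissimilarity beyond the sample size. Under abundance and diversity assumptions, we also show that MinHash sketches with counts estimate the unweighted UniFrac distance with an error that, on the star tree, is optimal up to a constant factor. Finally, for $s=n^{o(1)}$, we give a variational formula for the limiting error of every overlap index that is a sum over colors of a continuous function homogeneous of degree one. For the Bray--Curtis distance, this formula is governed by Bernstein's constant when $\tau$ is large.

\section*{Introduction}
A basic question about two microbial communities is how much of one is missing from the other. Hampton and Lladser~\cite{HL} formalized this quantity as the \emph{dissimilarity probability} of two urns. They showed that it has no unbiased estimator based on samples of fixed size. They then found the minimum variance unbiased estimator of a surrogate: the probability that a draw from one urn is not among $k$ draws from the other, for $k$ up to the sample size. They proposed heuristics to relate the surrogate to the original parameter, and pointed to the UniFrac distance~\cite{LK} as an application.

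Two lines of work bear on this problem. The first, which goes back to Good and Toulmin~\cite{GT}, corrects for the species that a sample misses. When all the data are available, about $K/\log K$ draws suffice to estimate the number of species in a community with abundances at least $1/K$~\cite{VV,WY}, or the total variation distance between two communities of $K$ species~\cite{JHW}. Similar logarithmic gains apply to extrapolation from one or several samples~\cite{OSW,RVZ,PW}. The second line compresses the data. Large collections of samples are routinely compared through short summaries such as MinHash sketches~\cite{Broder,Mash}, whose accuracy for the overlap of two \emph{observed} sets does not deteriorate with the size of the sets. Some methods combine the two ideas, correcting a sketch for low coverage under a parametric model~\cite{Skmer}.

In this manuscript, we determine how far the two can be combined without such a model. In the regime specified below, the error depends on the sample size $n$ and the number of bits $s$ only through the product $n\log s$, and we identify its limit as a distance to a class of band-limited functions. For dissimilarity, this distance has a closed form.

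The closest work on two separately held samples is by Andoni, Malkin and Shekel Nosatzki~\cite{AMN}. They show that testing whether two urns with $K$ colors are identical, or a fixed distance apart, takes about $(K/n)^2$ bits up to logarithmic factors, provided the samples are large enough for the test to be possible. We find that \emph{estimating} the distance has an exponential cost instead. Gopalan et al.~\cite{GMRSW} study estimation by two parties who know their distributions exactly. A different constraint, the memory available while reading a single sample, is studied for entropy in~\cite{ABIS}, and a recent preprint~\cite{Stream} finds a logarithmic dependence on memory up to constant factors. Memory bounds do not apply in our setting, because each laboratory may compute anything it wishes about its own sample. The cost here comes only from matching the colors of one sample with those of the other.

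\subsection*{Probabilistic Formulation and Inference Problem}

Urn-$x$ and urn-$y$ are probability distributions on a known set of colors $\{1,\ldots,U\}$. Write $p_i:=\Prob_x(i)$ and $q_i:=\Prob_y(i)$, and let $I_x$ and $I_y$ be the supports. Following~\cite{HL}, the \emph{dissimilarity} and the \emph{average dissimilarity relative to $k$ draws} are
\[\theta(\infty):=\sum_{i\in I_x\setminus I_y}p_i,\qquad\theta(k):=\sum_ip_i(1-q_i)^k.\]

Lab-$x$ observes draws $X_1,\ldots,X_n$ from urn-$x$, and lab-$y$ observes draws $Y_1,\ldots,Y_n$ from urn-$y$. All draws are independent. In an \emph{$s$-bit protocol}, the labs share a source of randomness and exchange at most $s$ bits in total, in any number of rounds. Lab-$y$ then announces an estimate. There is no limit on the time or memory of either lab.

Given a parameter $\Phi$ and a class of pairs of urns, the \emph{minimax error} $\Err(\Phi)$ is the infimum of the numbers $\epsilon$ for which some $s$-bit protocol satisfies
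\[\Prob\big(|\hat\Phi-\Phi|\le\epsilon\big)\ge2/3\]
for every pair in the class. Unless stated otherwise, limits are taken as $n\to\infty$, with $s$, $U$, $K$ and $k$ depending on $n$. Logarithms are natural, and $[\![\cdot]\!]$ is the indicator of the statement within the brackets.

\section*{Results}

We use the following conditions:
\begin{enumerate}
\item[(a)] $\log\log U=o(\log s)$, and $s\le n^\gamma$ for a fixed $\gamma<1$.
\item[(b)] $\sum_ip_i^2\le1/s$.
\item[(c)] $q_i\ge1/K$ for each $i\in I_y$, where $K\le U$ is a known integer.
\end{enumerate}
Condition (a) says that the labs can afford to name many colors, but not to exchange their samples. Condition (b) says that urn-$x$ has at least $s$ effective colors, and (c) is the usual assumption in the estimation of species richness. Some conditions like (b) and (c) are unavoidable. Without (c), absent colors cannot be told apart from arbitrarily rare ones. Without (b), urn-$x$ could have a single color, whose probability in urn-$y$ is either $0$ or $1/K$, and $n=o(K)$ draws cannot decide which.

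\begin{thm}\label{thm:inf}
(Minimax error for dissimilarity.) Assume (a), and that $n\log(s)/K\to\tau\in(0,\infty)$. Over the pairs of urns that satisfy (b) and (c),
\[\lim_{n\to\infty}\Err\big(\theta(\infty)\big)=\varepsilon(\tau):=\frac{1}{2\cosh^2\sqrt\tau}.\]
The limit is attained by protocols with a single message from lab-$x$ to lab-$y$.
\end{thm}

Observe that $n=o(K)$ in this theorem. The unbiased estimator of $\theta(n)$, used as an estimator of $\theta(\infty)$, may then have bias $(1-1/K)^n\to1$. An optimal estimator can nevertheless be built from the same $Q$-statistics as in~\cite{HL}. Lab-$x$ sends its first $m$ draws, with $m$ of order $s/\log U$, and lab-$y$ reports
\begin{equation}\label{eq:est}
\frac1m\sum_{j\ge0}h(j)\,Q(j).
\end{equation}
Here $Q(j)$ is the number of indices $i=1:m$ such that color $X_i$ occurs $j$ times in a Poisson number of draws from urn-$y$. The coefficients $h(j)$ are given in Lemma~\ref{lem:h}.

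Our next result needs no bound on abundances. For $\sigma>0$, let $\B_\sigma$ be the space of real, even Schwartz functions whose Fourier transform is supported in $[-\sigma,\sigma]$.

\begin{thm}\label{thm:k}
(Extrapolation of average dissimilarity.) Assume (a) and $2n\le k\le U$, and consider the pairs of urns that satisfy (b). If $n\log(s)/k\to\tau\in(0,\infty)$, then
\[\lim_{n\to\infty}\Err\big(\theta(k)\big)=\inf_{F\in\B_{2\sqrt\tau}}\ \sup_{u\in\RR}\big|e^{-u^2}-F(u)\big|>0.\]
If instead $n\log(s)/k\to\infty$, then $\Err(\theta(k))=s^{-(1+o(1))n/k}$.
\end{thm}

We turn to UniFrac. Let the colors be the leaves of a known rooted tree, with at most $2U$ branches of lengths $\ell_e>0$. Its \emph{height} is the largest distance from the root to a leaf. A branch is \emph{present} in an urn if some color below it is. Let $L_x$, $L_y$ and $L$ be the total lengths of the branches present in urn-$x$, in urn-$y$, and in at least one of them. The unweighted UniFrac distance is
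\[D:=2-\frac{L_x+L_y}{L}.\]
On the star tree with unit lengths, it is the Jaccard distance between $I_x$ and $I_y$.

\begin{thm}\label{thm:uni}
(UniFrac and Jaccard distances.) Assume (a), $K\le U$, and that $n\log(s)/K\to\tau\in(0,\infty)$. Consider the pairs of urns whose non-zero probabilities are all at least $1/K$, and for which $L$ is at least $s$ times the height. For every sequence of trees,
\[\limsup_{n\to\infty}\Err(D)\le4\,\varepsilon(\tau).\]
This bound is achieved from two sketches that the labs compute without interaction. On the star tree with unit lengths, $\liminf_{n\to\infty}\Err(D)\ge\frac34\,\varepsilon(\tau)$.
\end{thm}

Finally, consider indices based on abundances:
\[\Phi_\phi:=\sum_i\phi(p_i,q_i),\]
where $\phi:[0,\infty)^2\to\RR$ is continuous and homogeneous of degree one. These include the Bray--Curtis or total variation distance, the squared Hellinger distance, and the Jensen--Shannon divergence.

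We say that a finite signed measure $\mu$ on $\RR^d$ has \emph{gap} $\sigma$ if its Fourier transform $\widehat\mu(\omega)$ vanishes for $|\omega|\le\sigma$. Let $\K$ be the set of signed measures on $\RR^2$, even in each coordinate, such that $1$, $u^2$ and $v^2$ each have $|\mu|$-integral at most $1$. Define
\begin{equation}\label{eq:W}
W_\phi(\sigma):=\sup\left\{\int\phi(u^2,v^2)\,d\mu(u,v):\ \mu\in\K\hbox{ has gap $\sigma$ and both marginals zero}\right\}.
\end{equation}
The gap reflects the limit on communication. The condition on the marginals reflects what each lab can learn without communicating.

\begin{thm}\label{thm:phi}
(Abundance-based indices.) Assume (a), $U=K$, $s=n^{o(1)}$, and that $n\log(s)/K\to\tau\in(0,\infty)$. Over all pairs of urns on $K$ colors,
\[\lim_{n\to\infty}\Err(\Phi_\phi)=W_\phi(2\sqrt\tau).\]
This limit is positive unless $\phi$ is linear.
\end{thm}

Recall that Bernstein's constant $C_B=0.2801\ldots$ is the least uniform error in approximating $|x|$ on $\RR$ by entire functions of exponential type at most one~\cite{Lubinsky,VC}.

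\begin{thm}\label{thm:bc}
(Bray--Curtis distance.) For $\phi(p,q)=|p-q|/2$, the limit in Theorem~\ref{thm:phi} satisfies
\[W_\phi(2\sqrt\tau)\sim\frac{C_B}{\sqrt{2\tau}},\qquad\hbox{as }\tau\to\infty.\]
\end{thm}

\section*{Discussion}

Within the range allowed by (a), Theorem~\ref{thm:inf} places the threshold for estimating dissimilarity to a fixed accuracy $\epsilon<1/2$ at
\[\log s\sim\frac Kn\,\operatorname{arccosh}^2\frac1{\sqrt{2\epsilon}}.\]
The last factor is about $3.3$ for $\epsilon=0.05$, and about $7.0$ for $\epsilon=0.01$. To leading order, halving the sequencing depth requires squaring the number of bits. By Theorems~\ref{thm:phi} and~\ref{thm:bc}, the corresponding factor for the Bray--Curtis distance is asymptotic to $C_B^2/(2\epsilon^2)$ as $\epsilon\to0$.

One might hope to avoid this cost by letting each lab analyze its own sample first, and then negotiate which colors to compare. Theorems~\ref{thm:inf} and~\ref{thm:k} show that, in the worst case, this is asymptotically no better than comparing colors drawn at random from urn-$x$. Theorem~\ref{thm:phi} shows that the cost cannot be avoided by choosing a different index $\Phi_\phi$ either, since a linear $\phi$ gives a constant index.

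These results are asymptotic and worst-case. They do not prescribe a sketch size for a particular data set, and urns that follow a parametric model may be much easier to compare. We have not determined the exact constant in Theorem~\ref{thm:uni}, a lower bound for every tree, or the limit in Theorem~\ref{thm:phi} when $s$ is a fixed power of $n$.

\section*{Materials and Methods}

The proofs treat Poisson probabilities as functions of the square root of their mean. In this variable, a function with frequencies at most $\omega$ has an unbiased estimator of size about $e^{\omega^2/8}$ (Lemma~\ref{lem:h}). Conversely, a perturbation of the abundances with frequencies above $\omega$ changes the law of the counts by about $e^{-\omega^2/8}$ (Lemma~\ref{lem:small}). The agreement of these two exponents gives the exact limits.

The main step is Lemma~\ref{lem:main}, which turns a small change in the law of the counts into a lower bound on communication. A Poisson law with integer mean has two equal modes, so a lab can hide a random sign in the choice between them. By adding a small proportion of colors with integer means, we represent the whole perturbation as a weak correlation between signs held by the two labs. An inequality of Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} then applies.

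Several ingredients come from earlier work. Pairs of nearly indistinguishable priors, and their duality with approximation, are used in~\cite{CL,WY,JHW,PW}. Bernstein's constant appears in a Gaussian estimation problem in~\cite{CL}. Complex-analytic bounds for Poisson mixtures, and the exponent $n/k$ for a single urn without communication constraints, appear in~\cite{PW}. Shared randomness is used in~\cite{HLPS} to reduce a correlated null hypothesis to an independent one.

\medskip
\noindent\textbf{Conventions.} We write $\Poi(j;\lambda):=e^{-\lambda}\lambda^j/j!$, $\delta_z$ for a point mass, $\|\mu\|$ for the total mass of $|\mu|$, and $\widehat\mu(\omega):=\int e^{-i\omega\cdot z}d\mu(z)$. Constants $C$ do not depend on $n$. On $\RR^2$, ``even'' means even in each coordinate, and $\B_\sigma$ is defined using the disc $|\omega|\le\sigma$.

An even measure annihilates $\B_\sigma$ if and only if it has gap $\sigma$. If $\mu$ has gap $\sigma$ and $J\in\B_\sigma$, then $J*\mu=0$. If $\mu$ also has finite second moments, Fubini's theorem gives
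\begin{equation}\label{eq:annih}
\int(f*J)\,d\mu=0,\quad\hbox{for every continuous $f$ of at most quadratic growth.}
\end{equation}
Fix $\zeta\in\B_1$ on $\RR$ with $\widehat\zeta\ge0$ and $\zeta(0)=1$; in particular, $|\zeta|\le1$. If $\nu$ has gap $\sigma$ on $\RR$ and $0<\eta<\sigma$, then $\zeta(\eta u)\,\nu(du)$ has gap $\sigma-\eta$ and finite moments of all orders.

In the upper bounds, each lab uses an independent Poisson number of its draws, with mean $n_-:=n-n^{2/3}$. This number exceeds $n$ with probability $o(1)$, so we may analyze the protocols as if enough draws were always available. The counts $N_i$ and $M_i$ of color $i$ in the two labs are then all independent and Poisson, with means $Kp_i/t$ and $Kq_i/t$, where $t:=K/n_-$. Our protocols send $O(m)$ names and counts, where $m:=\lfloor s/(C\log U)\rfloor$ and $C$ is large enough for the total to be at most $s$ bits. Condition (a) implies that $\log m\sim\log s$. Consequently,
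\begin{equation}\label{eq:budget}
t^{O(1)}e^{t\sigma^2/4}=o(m),\quad\hbox{if $n\log(s)/K\to\tau\in(0,\infty)$ and $\sigma<2\sqrt\tau$ is fixed.}
\end{equation}

The first lemma provides the coefficients of all our estimators.

\begin{lem}\label{lem:h}
Let $d\in\{1,2\}$, $t\ge1$, and $F(z)=\int_{\RR^d}\kappa(\omega)e^{i\omega\cdot z}d\omega$, where $\kappa$ is real, even, compactly supported and smooth (Lipschitz suffices if $d=1$). There is a function $h$ such that, for independent Poisson variables $Z_r$ with means $u_r^2/t$, we have $\Esp\,h(Z_1,\ldots,Z_d)=F(u_1,\ldots,u_d)$. Furthermore,
\[\sup|h|\le e^d\max_{I\subset\{1,\ldots,d\}}\int|\partial_I\kappa(\omega)|\,e^{t|\omega|^2/8}\,d\omega,\]
where $\partial_I$ differentiates once in each coordinate in $I$. In particular, $\sup|h|=O(e^{t\sigma^2/8})$ for a fixed $F\in\B_\sigma$.
\end{lem}
\begin{proof}
Because $F$ is even and entire, $f(\lambda):=F(\sqrt{t\lambda_1},\ldots,\sqrt{t\lambda_d})$ is entire. Define $h$ by the expansion
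\[e^{\lambda_1+\cdots+\lambda_d}f(\lambda)=\sum_jh(j)\prod_r\frac{\lambda_r^{j_r}}{j_r!}.\]
This gives the required expectation. To bound $h(j)$, let $I:=\{r:j_r\ge1\}$, and apply Cauchy's estimate with $|\lambda_r|=j_r$ for $r\in I$ and $\lambda_r=0$ otherwise. Put $z_r:=\sqrt{t\lambda_r}$ and $y:=\operatorname{Im}z$. Since $|z_r|\ge\sqrt{j_r}$, integration by parts gives
\[|F(z)|\le\prod_{r\in I}j_r^{-1/2}\int|\partial_I\kappa(\omega)|\,e^{-\omega\cdot y}\,d\omega.\]
For $r\in I$, we have $j_r!/j_r^{j_r}\le e\sqrt{j_r}\,e^{-j_r}$ and $\operatorname{Re}\lambda_r-j_r=-2y_r^2/t$. The bound follows because $-\omega\cdot y-2|y|^2/t\le t|\omega|^2/8$.
\end{proof}

The next three lemmas provide all our lower bounds.

\begin{lem}\label{lem:small}
If $\mu$ is a signed measure on $\RR^2$ with $\|\mu\|\le1$ and gap $\sigma$, then for all $t>0$ and $j,l\ge0$,
\[\left|\int\Poi(j;u^2/t)\,\Poi(l;v^2/t)\,d\mu(u,v)\right|\le2e^{-t\sigma^2/8}.\]
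\end{lem}
\begin{proof}
The entire function $g_j(z):=e^{-z^2}z^{2j}/j!$ satisfies $|g_j(x+iy)|=e^{2y^2}\Poi(j;x^2+y^2)$. In addition,
\[\int_\RR\Poi(j;x^2+y^2)\,dx=\sum_{r=0}^j\Poi(j-r;y^2)\,\frac{\Gamma(r+1/2)}{r!}\le\sqrt\pi.\]
Moving the line of integration to $y=-\xi/4$ therefore gives $|\widehat g_j(\xi)|\le\sqrt\pi\,e^{\xi y+2y^2}=\sqrt\pi\,e^{-\xi^2/8}$. By Fourier inversion, the quantity to be bounded is at most
\[\frac1{4\pi^2}\int_{\RR^2}|\widehat g_j(\xi_1)\,\widehat g_l(\xi_2)\,\widehat\mu(-\xi/\sqrt t)|\,d\xi\le\frac1{4\pi}\int_{|\xi|>\sigma\sqrt t}e^{-|\xi|^2/8}d\xi=2e^{-t\sigma^2/8}.\qedhere\]
\end{proof}

The following result is inequality (10) in the arXiv version of~\cite{HLPS}, together with the fact that a transcript of at most $s$ bits carries at most $s$ bits of information. It builds on the work of Liu, Cuff and Verd\'u~\cite{LCV}.

\begin{lem}\label{lem:hlps}
Let $(S_i,S_i')$, $i=1:H$, be i.i.d. pairs of uniform random signs with $\Esp(S_iS_i')=\rho$. One party holds $S$, another holds $S'$, and they exchange at most $s$ bits interactively. If $P_\rho$ is the joint law of the transcript and $S'$, then the Kullback--Leibler divergence of $P_\rho$ from $P_0$ is at most $\rho^2s$ bits, for every $H$.
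\end{lem}

\begin{lem}\label{lem:main}
Assume (a), $2n\le K\le U$ and $K=O(n\log s)$. Fix $0<\epsilon<1/2$. For each $n$, let $\mu$ be a signed measure on $\RR^2$ such that
\begin{enumerate}
\item[(i)] $\|\mu\|\le1$, $\int u^2d|\mu|\le1-\epsilon$, $\int v^2d|\mu|\le1-\epsilon$, and each moment of $|\mu|$ is bounded in $n$;
\item[(ii)] both marginals of $\mu$ are zero;
\item[(iii)] $\mu$ has a gap $\sigma$ with $\sigma^2\ge4(1+2\epsilon)\,n\log(s)/K$.
\end{enumerate}
Let $\pi_1$ and $\pi_0$ be the images under $(u,v)\mapsto(u^2,v^2)$ of the probability measures $2\mu^++(1-\|\mu\|)\delta_0$ and $2\mu^-+(1-\|\mu\|)\delta_0$, respectively. For large $n$ and each hypothesis $b\in\{0,1\}$, there are random weights $(\alpha_i,\beta_i)$, $i=1:K$, defining urns $p_i=\alpha_i/\sum_j\alpha_j$ and $q_i=\beta_i/\sum_j\beta_j$, with the following properties.
\begin{enumerate}
\item[(1)] The first $H:=K-\lceil K/\log K\rceil$ pairs are i.i.d. with law $\Pi_b:=(\pi_b+\chi)/(1+\|\chi\|)$. Here $\chi$ is a non-negative measure on $[K/(2n),\infty)^2$ that does not depend on $b$, and $\int(1+\alpha^2+\beta^2)\,d\chi\to0$. The other weights are deterministic, do not depend on $b$, and lie in $[2,\log K]$.
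\item[(2)] Both $\sum_i\alpha_i$ and $\sum_i\beta_i$ equal $K+O_\Prob(\sqrt K)$, and (b) holds with probability tending to one.
\item[(3)] For any sequence of $s$-bit protocols, the total variation distance between the laws of the estimate under the two hypotheses tends to zero.
\end{enumerate}
\end{lem}
\begin{proof}
In this proof, let $t:=K/(n+n^{2/3})$, so that $1\le K/(2n)\le t=O(\log s)$. Let $\Delta(j,l)$ be the integral in Lemma~\ref{lem:small}. By that lemma and (iii), $|\Delta(j,l)|\le2s^{-(1+\epsilon)/2}$ for large $n$. By (i) and Markov's inequality for the Poisson counts, also $|\Delta(j,l)|\le C_r(1+j+l)^{-r}$ for every $r$. A weighted geometric mean of these two bounds, with $r$ large, gives
\begin{equation}\label{eq:l1}
\sum_{j,l}(j+l)^5|\Delta(j,l)|=O(s^{-1/2-\epsilon/4}).
\end{equation}

For $j,l\ge1$, define $c(j,l):=\sum_{j'\ge j,\,l'\ge l}\Delta(j',l')$. Because of (ii), the marginals of $\Delta$ vanish, so $\Delta=\sum_{j,l}\Delta(j,l)\,(\delta_j-\delta_0)\otimes(\delta_l-\delta_0)$. Telescoping each factor, we obtain
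\begin{equation}\label{eq:dec}
\Delta=\sum_{j,l\ge1}c(j,l)\,(\delta_j-\delta_{j-1})\otimes(\delta_l-\delta_{l-1}).
\end{equation}
Let $d_j:=\Poi(j;j)=\Poi(j-1;j)\ge1/(e\sqrt j)$, and define
\[\rho:=s^{-1/2-\epsilon/8},\qquad w_{j,l}:=\frac{2|c(j,l)|}{\rho\,d_jd_l},\qquad\chi:=\sum_{j,l\ge1}w_{j,l}\,\delta_{(tj,tl)}.\]
It follows from (\ref{eq:l1}) that
\[\sum_{j,l\ge1}(j+l)^2w_{j,l}\le\frac C\rho\sum_{j,l\ge1}(j+l)^3|c(j,l)|\le\frac C\rho\sum_{j,l}(j+l)^5|\Delta(j,l)|=O(s^{-\epsilon/8}).\]
Since $t=O(\log s)$, the measure $\chi$ is as claimed in (1).

By (i) and (ii), $\Pi_0$ and $\Pi_1$ have the same marginals, with means at most $1-\epsilon+o(1)$ and bounded second moments. Give the last $K-H$ colors a common pair of weights, chosen so that $\Esp\sum_i\alpha_i=\Esp\sum_i\beta_i=K$. These weights lie between $(\epsilon-o(1))\log K$ and $\log K$, which completes (1). Chebyshev's inequality gives the first part of (2). The second part holds because $\sum_ip_i^2=O_\Prob(\log(K)/K)$ and $s\le n^\gamma$.

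To show (3), suppose first that, given the weights, the labs observe independent Poisson counts with means $\alpha_i/t$ and $\beta_i/t$. We simulate these counts from the signs in Lemma~\ref{lem:hlps}. The last $K-H$ colors need no signs. For each $i\le H$ independently, the labs use shared randomness to select one of the following rules.
\begin{itemize}
\item With probability $1/(1+\|\chi\|)$, they draw a shared pair $(\alpha,\beta)$ from $\pi_0$, and generate independent Poisson counts with means $\alpha/t$ and $\beta/t$.
\item With probability $w_{j,l}/(1+\|\chi\|)$, lab-$x$ generates a Poisson count with mean $j$. If the count is $j-1$ or $j$, the lab replaces it with $j$ when $S_i=1$, and with $j-1$ when $S_i=-1$. Lab-$y$ does the same using $l$ and $S_i'\operatorname{sign}c(j,l)$.
\end{itemize}
Under the second rule and given $S_i$, the count of lab-$x$ has law $\Poi(\cdot\,;j)+S_id_j(\delta_j-\delta_{j-1})$. Averaging over the signs, the pair of counts has law
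\[\Poi(\cdot\,;j)\otimes\Poi(\cdot\,;l)+\Esp(S_iS_i')\operatorname{sign}c(j,l)\,d_jd_l\,(\delta_j-\delta_{j-1})\otimes(\delta_l-\delta_{l-1}).\]
With independent signs, the simulation thus produces the Poisson mixture associated with $\Pi_0$. With correlation $\rho$, (\ref{eq:dec}) shows that the law changes by $2\Delta/(1+\|\chi\|)$. It is then exactly the Poisson mixture associated with $\Pi_1$.

Each lab now lists its colors, with their multiplicities, in uniformly random order. Given the weights, such a list is an i.i.d. sample from the corresponding urn, of an independent Poisson length. By (2), both lengths are at least $n$ with probability $1-o(1)$. The labs run the given protocol on the first $n$ entries, padding the lists if necessary. When the signs have correlation $b\rho$, the resulting estimate is within $o(1)$ in total variation of the estimate under hypothesis $b$.

Finally, condition on all the randomness other than the signs. Lemma~\ref{lem:hlps} and Pinsker's inequality bound the total variation distance between the two simulated estimates by $\rho\sqrt s=s^{-\epsilon/8}$. Averaging over this randomness proves (3).
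\end{proof}

We apply this lemma as follows. Suppose that, under hypothesis $b$, the urns belong to the class of interest with probability tending to one, and $\Phi=\Phi_b+o_\Prob(|\Phi_1-\Phi_0|)$ for deterministic numbers $\Phi_0\ne\Phi_1$. Then
\begin{equation}\label{eq:two}
\Err(\Phi)\ge\big(1/2-o(1)\big)\,|\Phi_1-\Phi_0|.
\end{equation}
Otherwise, along a subsequence, there would be two disjoint intervals, each containing the estimate with probability at least $2/3-o(1)$ under one of the hypotheses. This contradicts (3).

The first two theorems concern parameters of the form $\Psi:=\sum_ip_i\,\psi(Kq_i)$. For $\theta(\infty)$, take $\psi(\beta):=[\![\beta=0]\!]$ and $E:=\{0\}\cup\{u\in\RR:|u|\ge1\}$. For $\theta(k)$, take $\psi(\beta):=e^{-\beta}$ and $E:=\RR$. In both cases, consider the pairs of urns that satisfy (b) and have $\sqrt{Kq_i}\in E$ for all $i$, and define
\[A(\sigma):=\inf_{F\in\B_\sigma}\ \sup_{u\in E}|\psi(u^2)-F(u)|.\]

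\begin{lem}\label{lem:psi}
Assume (a), $2n\le K\le U$ and $K=O(n\log s)$.
\begin{enumerate}
\item[(i)] If $F$ and $h$ are as in Lemma~\ref{lem:h}, with $d=1$ and $t=K/n_-$, then for large $n$ a single message achieves error at most $\sup_{u\in E}|\psi(u^2)-F(u)|+3\sup|h|/\sqrt m$.
\item[(ii)] Fix $0<\epsilon<1/2$. For each $n$, let $\nu$ be a signed measure on $(1+\epsilon)E$ with $\|\nu\|\le1$, with each moment of $|\nu|$ bounded in $n$, and with a gap as in Lemma~\ref{lem:main}(iii). If $\sqrt K\int\psi(v^2)\,d\nu\to\infty$, then $\Err(\Psi)\ge(1-\epsilon-o(1))\int\psi(v^2)\,d\nu$.
\item[(iii)] If $n\log(s)/K\to\tau\in(0,\infty)$ and $A$ is continuous at $2\sqrt\tau$, then $\Err(\Psi)\to A(2\sqrt\tau)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $G:=\sup|h|$. The statistic in (\ref{eq:est}) has mean $\sum_ip_iF(\sqrt{Kq_i})$. Given the counts $M_i$, its variance is at most $G^2/m$. Its conditional mean $\sum_ip_ih(M_i)$ has variance at most $G^2\sum_ip_i^2\le G^2/m$. Chebyshev's inequality now bounds the probability of failure by $2/9+o(1)$, which shows (i).

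For (ii), fix $0<c\le1/2$ such that $c\int v^2d|\nu|\le1-\epsilon$ for all $n$, and let $a:=\sqrt{2(1-\epsilon)/c}$. The measure
\begin{equation}\label{eq:prod}
\mu:=\tfrac c2\,(\delta_a-\delta_0)\otimes\nu
\end{equation}
satisfies the hypotheses of Lemma~\ref{lem:main}, since $\nu(\RR)=0$. In the case of $\theta(\infty)$, every non-zero $\beta_i$ is at least $\min\{(1+\epsilon)^2,2-o(1)\}$, because the atoms of $\chi$ have coordinates at least $K/(n+n^{2/3})$. Hence in both cases the urns belong to the class with probability tending to one. Normalizing the weights changes $K^{-1}\sum_i\alpha_i\psi(\beta_i)$ by $O_\Prob(K^{-1/2})$, and this sum has variance $O(1/K)$. Its means under the two hypotheses differ by
\[\frac{2H}{K(1+\|\chi\|)}\int u^2\psi(v^2)\,d\mu=2\big(1-\epsilon-o(1)\big)\int\psi(v^2)\,d\nu.\]
Thus (ii) follows from (\ref{eq:two}).

For (iii), part (i) and (\ref{eq:budget}) give $\limsup\Err(\Psi)\le A(\sigma)$ for each $\sigma<2\sqrt\tau$. Now let $\sigma>2\sqrt\tau$ be such that $A(\sigma)>0$. The function $\psi(v^2)$ is continuous on $E$ and vanishes at infinity. By the Hahn--Banach and Riesz theorems, there is an even measure $\nu_0$ on $E$ with $\|\nu_0\|\le1$, gap $\sigma$, and $\int\psi(v^2)\,d\nu_0=A(\sigma)$. Let $\nu$ be the image of $\zeta(\epsilon v)\,\nu_0(dv)$ under $v\mapsto(1+\epsilon)v$. It has gap $(\sigma-\epsilon)/(1+\epsilon)$ and finite moments, and $\int\psi(v^2)\,d\nu\to A(\sigma)$ as $\epsilon\to0$ by dominated convergence. Part (ii) applies for all small $\epsilon$, so $\liminf\Err(\Psi)\ge A(\sigma)$.
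\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:inf}.} Since $1+\cosh(2\sqrt\tau)=2\cosh^2\sqrt\tau$, Lemma~\ref{lem:psi} reduces the theorem to the identity $A(\sigma)=1/(1+\cosh\sigma)$.

The function $\cos(\sigma\sqrt{u^2-1})$, a classical limit of Chebyshev polynomials, is even, entire of exponential type $\sigma$, and bounded on $\RR$. By the Paley--Wiener theorem,
\begin{equation}\label{eq:F}
F_{\sigma,\eta}(u):=\zeta(\eta u)\cos\big(\sigma\sqrt{u^2-1}\big)
\end{equation}
belongs to $\B_{\sigma+\eta}$. It equals $\cosh\sigma$ at zero, and has modulus at most $1$ for $|u|\ge1$. Dividing it by $1+\cosh\sigma$ shows that $A(\sigma+\eta)\le1/(1+\cosh\sigma)$ for all $\sigma,\eta>0$. This gives the upper bound.

For the lower bound, we use an inequality of Duffin and Schaeffer~\cite[Section 6.2]{Boas}: if $g$ is entire of exponential type at most $\sigma$, and is real and bounded by $\epsilon$ on $\RR$, then $|g(x+iy)|\le\epsilon\cosh(\sigma y)$. Suppose that $F\in\B_\sigma$ has error $\epsilon$ on $E$. Because $F$ is even, $g(z):=F(\sqrt{1+z^2})$ is entire and satisfies these hypotheses. Therefore $1-\epsilon\le F(0)=g(i)\le\epsilon\cosh\sigma$, as required.\hfill$\Box$\\

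\noindent\textbf{Proof of Theorem~\ref{thm:k}.} Set $K:=k$. Since $0\le e^{-kq}-(1-q)^k\le1/k$ for $0\le q\le1$, the errors $\Err(\theta(k))$ and $\Err(\Psi)$ differ by at most $1/k$.

Consider the measure $\nu(dv):=\cos((\sigma+1)v)\,\zeta(v)\,dv/\int|\zeta|$. It has norm at most one and moments bounded uniformly in $\sigma$. Its Fourier transform is non-negative, is supported in $\sigma\le|\omega|\le\sigma+2$, and has an integral that does not depend on $\sigma$. By Parseval's identity,
\begin{equation}\label{eq:gauss}
\int e^{-v^2}d\nu\ge C^{-1}e^{-(\sigma+2)^2/4}.
\end{equation}
In particular, $A(\sigma)>0$. Replacing $F(u)$ with $F(ru)$ shows that $A(r\sigma)\le A(\sigma)+\sup_u|e^{-u^2}-e^{-r^2u^2}|$, so $A$ is continuous. The first assertion now follows from Lemma~\ref{lem:psi}(iii).

Suppose next that $\tau_n:=n\log(s)/k\to\infty$, and note that $\tau_n\le(\gamma/2)\log n$. Take $\sigma^2=4(1+2\epsilon)\tau_n$, with $\epsilon$ so small that $\gamma(1+2\epsilon)<1$. The right-hand side of (\ref{eq:gauss}) is $\exp\{-(1+2\epsilon+o(1))\tau_n\}$, which is of larger order than $k^{-1/2}$. Lemma~\ref{lem:psi}(ii) gives the lower bound on letting $\epsilon\to0$.

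For the upper bound, take $\sigma^2=4\log(m)/t=(4+o(1))\tau_n$, where $t=k/n_-\ge2$, and
\[\kappa(\omega):=\frac{\max\{e^{-\omega^2/4}-e^{-\sigma^2/4},\,0\}}{2\sqrt\pi}.\]
The corresponding $F$ is within $C\sigma e^{-\sigma^2/4}$ of $e^{-u^2}$ on $\RR$. Lemma~\ref{lem:h} gives
\[\sup|h|\le C\sigma^2e^{(t-2)\sigma^2/8}=C\sigma^2e^{-\sigma^2/4}\sqrt m.\]
By Lemma~\ref{lem:psi}(i), the error is at most $C\sigma^2e^{-\sigma^2/4}=e^{-(1+o(1))\tau_n}$.\hfill$\Box$\\

\noindent\textbf{Proof of Theorem~\ref{thm:uni}.} Fix $\sigma,\eta>0$ with $\sigma+\eta<2\sqrt\tau$, and let $\varrho:=1/\cosh\sigma$. Let $h$ be given by Lemma~\ref{lem:h} for $\varrho F_{\sigma,\eta}$, with $F_{\sigma,\eta}$ as in (\ref{eq:F}), and put $g:=1-h$. Then $g(0)=0$, and $G:=\sup|g|=o(\sqrt m)$ by (\ref{eq:budget}). Furthermore, $|\Esp\,g(Z)-1|\le\varrho$ whenever $Z$ is Poisson with mean at least $1/t$.

Let $N_e$ and $M_e$ be the numbers of draws below branch $e$ in the two labs, and define
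\[T_x:=\sum_e\ell_e\,g(N_e),\qquad T_y:=\sum_e\ell_e\,g(M_e),\qquad T:=\sum_e\ell_e\,g(N_e+M_e).\]
Their means are within a relative error $\varrho$ of $L_x$, $L_y$ and $L$, respectively. The counts of two branches are independent unless one lies on the path from the other to the root. Each variance is therefore at most $2G^2L$ times the height, and hence at most $2G^2L^2/s=o(L^2)$.

We approximate these sums with weighted MinHash sketches. Using shared randomness, give each branch $e$ an independent exponential clock of rate $\ell_e$. Among the branches with a positive count in its sample, each lab records the one with the earliest clock, together with its count. The earlier of the two recorded branches is a draw, proportional to length, from the branches seen by at least one lab. Both of its counts can be read from the records, because a lab that did not record this branch did not see it.

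Repeat this $m$ times independently, and let $L'\le L$ be the total length seen by at least one lab. The averages of $g(N_e)$, $g(M_e)$ and $g(N_e+M_e)$ over the selected branches estimate $T_x/L'$, $T_y/L'$ and $T/L'$ with errors $O_\Prob(G/\sqrt m)=o_\Prob(1)$. Divide the sum of the first two averages by the third, and truncate the result to $[1,2]$. The unknown $L'$ cancels, and we obtain $(L_x+L_y)/L\in[1,2]$ to within a factor $(1+\varrho)/(1-\varrho)+o_\Prob(1)$. The absolute error is thus at most
\[2\left(1-\frac{1-\varrho}{1+\varrho}\right)+o_\Prob(1)=\frac4{1+\cosh\sigma}+o_\Prob(1),\]
uniformly over trees and urns. Letting $\sigma\uparrow2\sqrt\tau$ proves the upper bound.

For the star tree, use the urns obtained from (\ref{eq:prod}), with $\nu$ as in the proof of Lemma~\ref{lem:psi}(iii) for $\theta(\infty)$. We may take $\nu(\{0\})$ arbitrarily close to $\varepsilon(\tau)$. Since $a^2\ge2$, both urns have non-zero probabilities at least $1/K$ with probability tending to one. Let $z:=\nu^+(\RR)=\nu^-(\RR)\le1/2$ and $r_\pm:=\nu^\pm(\RR\setminus\{0\})/z\in[0,1]$. Under hypothesis $1$,
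\[|I_x\cap I_y|/K\to czr_+,\qquad|I_x\cup I_y|/K\to cz(1+r_-)\]
in probability. Under hypothesis $0$, the roles of $r_+$ and $r_-$ are exchanged. In particular, $L\ge s$ with probability tending to one. The two limiting values of $D$ differ by
\[\frac{r_-}{1+r_+}-\frac{r_+}{1+r_-}=(r_--r_+)\,\frac{1+r_++r_-}{(1+r_+)(1+r_-)}\ge\frac34\cdot\frac{\nu(\{0\})}z\ge\frac32\,\nu(\{0\}).\]
The lower bound follows from (\ref{eq:two}).\hfill$\Box$\\

\noindent\textbf{Proof of Theorem~\ref{thm:phi}.} Write $z=(u,v)$, $f(z):=\phi(u^2,v^2)$ and $W:=W_\phi$. Dilating the measures in (\ref{eq:W}) by a factor $0<r<1$ shows that $r^2W(\sigma)\le W(\sigma/r)\le W(\sigma)$. Hence $W$ is continuous.

Suppose that $W(\sigma)=0$ for some $\sigma$. By dilation and scalar multiplication, $f$ is then annihilated by every even measure with finite second moments, zero marginals and a positive gap. Apply this to $g(u)\,du\otimes(\delta_1+\delta_{-1}-2\delta_0)$, where $g$ is any even Schwartz function with $\widehat g=0$ near the origin. It follows that the Fourier transform of $\phi(u^2,1)-\phi(u^2,0)$ is supported at the origin, so this function is a polynomial. Being even and $o(u^2)$ at infinity, it is constant. By homogeneity, $\phi$ is linear. This proves the last assertion.

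We next show the lower bound. Fix $\sigma>2\sqrt\tau$ and a measure $\mu_0$ as in (\ref{eq:W}). Let $\mu_1:=\zeta(\eta u)\zeta(\eta v)\,\mu_0$, and let $\nu_1$ and $\nu_2$ be its marginals. These three measures have gap $\sigma-2\eta$ and finite moments of all orders. In particular, they have total mass zero, so
\[\mu:=(1-2\epsilon)\,(\mu_1-\nu_1\otimes\delta_0-\delta_0\otimes\nu_2)\]
has zero marginals and gap $\sigma-2\eta$. As $\eta\to0$, we have $\int(1+|z|^2)\,d|\mu_1-\mu_0|\to0$. Since the marginals of $\mu_0$ vanish, $\mu$ tends to $(1-2\epsilon)\mu_0$ in the same norm. Lemma~\ref{lem:main} therefore applies when $\epsilon$, and then $\eta$, is small enough.

For the resulting urns, continuity and homogeneity give $\Phi_\phi=K^{-1}\sum_i\phi(\alpha_i,\beta_i)+o_\Prob(1)$. This sum has variance $O(1/K)$, and its means under the two hypotheses differ by $2\int f\,d\mu+o(1)$. By (\ref{eq:two}), $\liminf\Err(\Phi_\phi)\ge\int f\,d\mu$. Letting $\eta\to0$ and $\epsilon\to0$, and optimizing over $\mu_0$, we obtain $\liminf\Err(\Phi_\phi)\ge W(\sigma)$.

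It remains to show that $\limsup\Err(\Phi_\phi)\le W(\sigma)$ for each $\sigma<2\sqrt\tau$. Subtracting a linear function from $\phi$ changes neither side, so we assume that $\phi$ vanishes on the axes. Changing $\phi(\alpha,\beta)$ by at most $\eta(\alpha+\beta)$ changes each side by at most $2\eta$, so we may also assume that $\phi$ is Lipschitz. Let $z_i=(u_i,v_i):=(\sqrt{Kp_i},\sqrt{Kq_i})$, and write $\langle g\rangle:=K^{-1}\sum_ig(z_i)$. Thus $\Phi_\phi=\langle f\rangle$ and $\langle u^2\rangle=\langle v^2\rangle=1$. All the estimates below are uniform over the urns, and $t\to\infty$.

We start from the plug-in statistic $T:=n_-^{-1}\sum_i\phi(N_i,M_i)$. Its variance is $O(1/n)$, and $\Phi_\phi=\Esp T+\langle f_t\rangle$, where
\[f_t(z):=f(z)-t\,\Esp\,\phi(N,M)\]
for independent Poisson variables $N$ and $M$ with means $u^2/t$ and $v^2/t$. Because $\phi$ is Lipschitz and homogeneous, $|f_t(z)|\le C\min\{|z|^2,\sqrt t\,|z|\}$. Coupling the Poisson variables shows that $f_t$ is Lipschitz in $(u^2,v^2)$, uniformly in $t$. Furthermore, $|\phi(N,M)|\le C\min\{N,M\}\le CNM$, so $|f_t-f|\le Cu^2v^2/t$.

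Let $\tilde f_t(z):=f_t(z)\min\{1,(2-|z|/t)_+\}$. The above bounds give
\[|f_t-\tilde f_t|\le C|z|^2/\sqrt t,\qquad|\nabla\tilde f_t|\le C|z|\ \hbox{ almost everywhere.}\]
Fix $J\in\B_\sigma$ on $\RR^2$ with integral one, and define $F_t:=\tilde f_t*J\in\B_\sigma$ and $R:=f-f*J$. Both $\tilde f_t-F_t$ and $R$ are bounded by $C(1+|z|)$, and the first converges locally uniformly to the second. Their difference, divided by $1+|z|^2$, thus tends to zero uniformly. Consequently,
\begin{equation}\label{eq:split}
\Phi_\phi=\Esp T+\langle F_t\rangle+\langle R\rangle+o(1).
\end{equation}

Let $\mathcal V$ be the space of functions $F(u,v)+g_1(u)+g_2(v)$, with $F\in\B_\sigma$ on $\RR^2$ and $g_1,g_2\in\bigcup_{\sigma'>0}\B_{\sigma'}$ on $\RR$. The set $\K$ is convex and weak-$*$ compact in the dual of the space of continuous functions that are $o(1+|z|^2)$ at infinity. The measures in $\K$ that annihilate $\mathcal V$ are exactly those in (\ref{eq:W}). For these, $\int R\,d\mu=\int f\,d\mu$ by (\ref{eq:annih}). The minimax theorem~\cite{Sion} therefore gives
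\[\inf_{g\in\mathcal V}\ \sup_{\mu\in\K}\int(R-g)\,d\mu=\sup_{\mu\in\K}\ \inf_{g\in\mathcal V}\int(R-g)\,d\mu=W(\sigma).\]
The symmetrized empirical measure of the $z_i$ belongs to $\K$, as does its negative. Hence, for each $\eta>0$, there are $F$, $g_1$ and $g_2$, not depending on $n$ or on the urns, such that $|\langle R-F-g_1-g_2\rangle|\le W(\sigma)+\eta$. By (\ref{eq:split}), it suffices to estimate each of the following with error $o_\Prob(1)$.
\begin{itemize}
\item \emph{The term $\langle F_t+F\rangle$.} The function $\tilde f_t$ is supported in $|z|\le2t$ and bounded by $Ct^2$, so the derivatives of its Fourier transform up to order two are $t^{O(1)}$. Lemma~\ref{lem:h} and (\ref{eq:budget}) give an unbiased estimator $h(N_i,M_i)$ of $(F_t+F)(z_i)$ with $\sup|h|^2=o(m)$. The labs average it over $m$ shared, uniformly random colors. The variance is at most $(1/m+1/K)\sup|h|^2=o(1)$.
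\item \emph{The terms $\langle g_1\rangle$ and $\langle g_2\rangle$.} Each lab applies Lemma~\ref{lem:h} to its own counts, and averages over all $K$ colors. The variance is at most $e^{O(t)}/K=s^{O(1)}/K$, which tends to zero because $s=n^{o(1)}$. Lab-$x$ truncates its result to the range of $g_1$ and sends it using $O(\log n)$ bits.
\item \emph{The term $\Esp T$.} Write $T=n_-^{-1}\sum_i(N_i+M_i)\,r_i$, where $r_i:=\phi(N_i,M_i)/(N_i+M_i)$ is bounded on the observed colors. Each lab picks $m$ of its draws at random, and the labs exchange these colors and their counts. Since both sample sizes are $(1+o_\Prob(1))n_-$, the sum of the two averages of $r_i$ is $T+o_\Prob(1)=\Esp T+o_\Prob(1)$.
\end{itemize}
These steps use $O(m\log U)$ bits, which completes the proof.\hfill$\Box$\\

\noindent\textbf{Proof of Theorem~\ref{thm:bc}.} We must show that $\sigma W_\phi(\sigma)\to\sqrt2\,C_B$ as $\sigma\to\infty$. In the rotated coordinates $w:=(u-v)/\sqrt2$ and $w':=(u+v)/\sqrt2$, we have $\phi(u^2,v^2)=|w|\,|w'|$.

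We first record two consequences of the definition of $C_B$. Fix $\epsilon>0$, and $J\in\B_{1/2}$ on $\RR$ with integral one. The function $R:=|\cdot|-|\cdot|*J$ decays faster than any power.

Let $|x|-e_0(x)$ be a real, even, best approximation of type at most one. Then $e_0-R$ is bounded and entire of type at most one. The function $R(x)+\zeta(\eta x)(e_0(x)-R(x))$ decays faster than any power, and its supremum norm is at most $C_B+o(1)$ as $\eta\to0$. It differs from $|x|$ by a function with Fourier transform supported in $[-1-\eta,1+\eta]$. After rescaling, we obtain a decomposition $|x|=B_1(x)+e_1(x)$, where $\widehat B_1$ is supported in $[-1,1]$, $e_1$ decays faster than any power, and $|e_1|\le C_B+\epsilon$.

On the other hand, the uniform distance from $R$ to $\B_1$ is at least $C_B$. The Hahn--Banach theorem gives a measure of norm at most one and gap $1$ against which $R$ has integral at least $C_B$. Multiplying it by $\zeta(\eta x)$, using (\ref{eq:annih}), and rescaling, we obtain a measure $\nu$ with $\|\nu\|\le1$, gap $1$, finite moments, and $\int|x|\,d\nu\ge C_B-\epsilon$.

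For the lower bound, let $g$ be the probability density proportional to $\zeta(x/4)^2$. Let $\mu$ be the image of $\nu(dx)\,g(x')\,dx'$ under
\[w=x/\sigma,\qquad w'=\sqrt2\,(1-\epsilon)+x'/\sigma.\]
In the frequencies $(\xi,\xi')$ dual to $(w,w')$, its Fourier transform vanishes unless $|\xi|>\sigma$ and $|\xi'|<\sigma/2$. It therefore vanishes on the disc of radius $\sigma$, and on the lines $|\xi|=|\xi'|$. The latter means that the marginals of $\mu$ in $u$ and $v$ are zero. For large $\sigma$, both $u^2$ and $v^2$ have $|\mu|$-integral at most one. Averaging $\mu$ over changes of sign of $u$ and $v$, we conclude that
\[W_\phi(\sigma)\ge\int|w|\,|w'|\,d\mu\ge\frac{\sqrt2\,(1-\epsilon)(C_B-\epsilon)}\sigma.\]

For the upper bound, let $B_r(x):=B_1(rx)/r$ and $e_r(x):=e_1(rx)/r$, and put $b:=\sigma^{3/4}$ and $a:=\sigma-b$. For large $\sigma$, the function
\[F:=B_a(w)B_b(w')+B_b(w)B_a(w')-B_b(w)B_b(w')\]
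has at most quadratic growth, and its Fourier transform is supported in the open disc of radius $\sigma$. Thus $F=F*J'$ for some $J'\in\B_\sigma$, and by (\ref{eq:annih}) every measure in (\ref{eq:W}) annihilates $F$. Furthermore,
\[|w|\,|w'|-F=e_a(w)B_b(w')+B_b(w)e_a(w')+e_b(w)e_b(w').\]
If $|w|\le|w'|$, then $|w\,e_a(w')|\le\sup_x|x\,e_a(x)|=O(a^{-2})$, and symmetrically if $|w'|\le|w|$. Since $|B_b(x)|\le|x|+O(1/b)$, it follows that
\[\big|\,|w|\,|w'|-F\,\big|\le\frac{C_B+\epsilon}a\sqrt{u^2+v^2}+O(\sigma^{-3/2}).\]
By the Cauchy--Schwarz inequality, $\int\sqrt{u^2+v^2}\,d|\mu|\le\sqrt2$ for $\mu\in\K$. Hence $\limsup_{\sigma\to\infty}\sigma W_\phi(\sigma)\le\sqrt2\,(C_B+\epsilon)$, and the theorem follows on letting $\epsilon\to0$.\hfill$\Box$

\end{document}
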